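# Universal Norms for the Bishop–Phelps Separation of Co-Radiant Sets and Complete Scalarization of Approximate Solutions in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the normed spaces that admit one equivalent norm for which translates of Bishop–Phelps sets separate, on bounded regions, every closed convex co-radiant set from every weakly compact set disjoint from it. Such a norm exists exactly when some countable union of convexly independent sets has cardinality equal to the density of the dual, and then a generic norm works. This covers all reflexive spaces, and a separable space qualifies if and only if its dual is separable. Consequently, after one arbitrarily small perturbation of the norm, conic scalarization characterizes the $\varepsilon$-efficient points of all weakly compact sets with respect to all closed convex co-radiant sets. No separation property, base or interior point is assumed, and the feasible set need not be convex.

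## 1. Introduction

Vector optimization has several notions of approximate solution, the first of which is due to Kutateladze [17]. Gutiérrez, Jiménez and Novo [12] showed that they are instances of a single one, $\varepsilon$-efficiency with respect to a co-radiant set. A main goal since then has been to describe the $\varepsilon$-efficient points of a nonconvex set through scalar problems of a fixed form. The Gerstewitz functional [9] does not have a fixed form, since it is built from the ordering set itself. The Bishop–Phelps functions $f+\alpha\|\cdot\|$ do. Centred at a reference point $a$, they give the conic scalarization $f(x-a)+\alpha\|x-a\|$ of Kasimbeyli [15, 16].

Sayadi-bander et al. [21] applied Bishop–Phelps functions to co-radiant sets in finite dimensions, and García-Castaño and Melguizo-Padial [4] treated normed spaces. The necessary condition in [4] assumes the strict separation property (SSP) for a pair of cones, and it rescales the co-radiant set by an auxiliary factor $\eta$. That paper asks whether scalarization reaches every $\varepsilon$-efficient point. Hypotheses like the SSP also underlie [3, 8, 11, 15] and the recent extension [5]. They tie the order to the norm. The SSP also forces the ordering cone into a cone with a bounded base, which excludes the positive cones of $\ell_p$ and $L_p[0,1]$ for $1<p<\infty$. The known alternatives are to choose a new norm for each cone with a bounded base, as in Petschke [19], or to use maxima of several separating functions [6, 7]. To our knowledge it was not known, even in $\mathbb R^3$, whether one norm can serve all orders.

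In this work we show that one norm can, and we identify the spaces in which this happens (Theorem 4.1). In those spaces a generic norm gives a complete scalarization of $\varepsilon$-efficiency, with no loss in $\varepsilon$, for all closed convex co-radiant sets and all weakly compact feasible sets at once (Theorems 5.2 and 5.3). In the remaining spaces, which include $\ell_1$, $L_1[0,1]$ and $C[0,1]$, every equivalent norm fails on some feasible set of three points. Even there, a generic norm serves any countable family of closed convex co-radiant sets. The reference point is essential: without it, the question of [4] has a negative answer for every norm. We also treat nonconvex co-radiant sets, using two reference points. In finite dimensions, we construct norms that yield exactly the Henig properly efficient points for every ordering cone.

The proofs draw on ideas from outside optimization. Grafting a dense list of shapes onto one convex body is a known device in convex geometry (see [1]). The role of the separability of the dual, and the estimate used in Lemma 4.2, go back to Phelps' work on intersections of balls [20]. Convexly independent sets and almost biorthogonal systems were connected with renormings in [2, 10, 14], and the case $\kappa=\aleph_1$ of Lemma 4.3 is essentially contained in [10].

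Section 2 fixes the terminology. Section 3 constructs the norms, Section 4 contains the separation theorems, and Section 5 derives the optimality conditions.

## 2. Notation and Basic Terminology

Let $(X,\|\cdot\|)$ be a real normed space of dimension at least two, not necessarily complete. We write $B_X$ and $S_X$ for its closed unit ball and unit sphere, and $(X^*,\|\cdot\|_*)$ for its dual. Balls and distances $d(\cdot,\cdot)$ refer to $\|\cdot\|$. The least cardinality of a dense subset of $X$ is $\operatorname{dens}X$.

Let $\mathcal N(X)$ be the set of equivalent norms on $X$, with the metric $\rho(N,N')=\sup_{B_X}|N-N'|$. It is open in the complete space of continuous seminorms, so it is a Baire space. A subset is *residual* if it contains a countable intersection of dense open sets. The dual norm of $N$ is $N_*$. A closed subspace $Y\subset X^*$ is *1-norming* for $N$ if $N(x)=\sup\{y(x):y\in Y,\ N_*(y)\le1\}$ for all $x$.

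A set $\mathcal C$ is *co-radiant* if $t\mathcal C\subset\mathcal C$ for all $t\ge1$. We denote by $\mathfrak C(X)$ the family of nonempty closed convex co-radiant sets that omit the origin. For $f\in X^*$ and $0<\alpha<N_*(f)$, put
$$p^N_{f,\alpha}:=f+\alpha N,\qquad \mathcal K^N_{f,\alpha}:=\{y:f(y)-\alpha N(y)>1\}.$$
The second object is the Bishop–Phelps co-radiant set of [4].

**Definition 2.1.** An *$N$-conic function* is a function $\psi(x)=p^N_{f,\alpha}(x-a)+\lambda$ with $0<\alpha<N_*(f)$, $a\in X$ and $\lambda>0$. We say that $N$ *separates* $\mathcal C$ from $S\subset X$ if, for each $R>0$, there are such parameters with
$$f(s+a)-\alpha N(s+a)\le\lambda<f(c+a)-\alpha N(c+a)\qquad(s\in S,\ c\in\mathcal C\cap RB_X).\tag{1}$$
The separation is *strict* if both sides can be kept at a positive distance from $\lambda$.

Thus (1) says that $\psi(-c)<0\le\psi(-s)$. Equivalently, the translate $\lambda\mathcal K^N_{f,\alpha}-a$ contains $\mathcal C\cap RB_X$ and misses $S$.

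Consider a function $\varphi=\sup_k(g_k+b_k)$, where $(g_k,b_k)_k$ is a nonempty bounded family in $X^*\times\mathbb R$. We call $\varphi$ *polyhedral* if the family is finite, and *translative* (along $u$) if some $u\in X$ satisfies $g_k(u)=1$ for all $k$. A translative function is the Gerstewitz functional of its zero sublevel set.

**Definition 2.2.** A norm $N$ *approximates* $\varphi$ if $\varphi$ is a limit of $N$-conic functions, uniformly on bounded sets. It is *universal* if it approximates every polyhedral translative function.

The functions approximated by $N$ form a class that is closed under positive multiples and under uniform convergence on bounded sets.

A set $D\subset X$ is *convexly independent* if $x\notin\overline{\operatorname{co}}(D\setminus\{x\})$ for every $x\in D$. It is *uniformly* so if it is bounded and $\inf_{x\in D}d(x,\operatorname{co}(D\setminus\{x\}))>0$. Every convexly independent set is a countable union of uniformly convexly independent sets.

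**Definition 2.3.** The space $X$ has *property* (P) if there is a sequence of convexly independent subsets of $X$ whose union has cardinality at least $\operatorname{dens}X^*$.

## 3. Preliminary Results Regarding Co-Radiant Sets and Universal Norms

We first separate by translative functions, and then show how to build many of them into one norm.

**Lemma 3.1.** *Let $\mathcal C\in\mathfrak C(X)$. There is a sequence of translative functions such that, for every bounded set $S$ with $d(S,\mathcal C)>0$, some member $\varphi$ of the sequence satisfies*
$$\sup_{c\in\mathcal C}\varphi(-c)<0<\inf_{s\in S}\varphi(-s).\tag{2}$$
*If $S$ is weakly compact and disjoint from $\mathcal C$, then (2) holds for a polyhedral translative function $\max_k(g_k+b_k)$ with all $b_k\ge0$.*

*Proof.* Fix $u\in\mathcal C$ and $g_0\in X^*$ with $g_0\ge1$ on $\mathcal C$. Let $G$ be the set of $g\in B_{X^*}$ that are nonnegative on $\mathcal C$, and put $\sigma(g):=\inf_{\mathcal C}g\in[0,\|u\|]$. Define
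$$\varphi_n(x):=\sup_{g\in G}\frac{(g+g_0/n)(x)+\sigma(g)}{(g+g_0/n)(u)}.$$
The denominators lie in $[1/n,L]$, where $L:=\|u\|+g_0(u)$. Hence $\varphi_n$ is translative along $u$, and $\varphi_n(-c)\le-1/(nL)$ for $c\in\mathcal C$.

Let $\delta:=d(S,\mathcal C)$ and take $n$ with $g_0/n\le\delta/2$ on $S$. For each $s\in S$ there is $g\in S_{X^*}$ with $\inf_{\mathcal C}g\ge g(s)+\delta$. A functional bounded below on a co-radiant set is nonnegative on it, so $g\in G$. The corresponding term of $\varphi_n(-s)$ is at least $\delta/(2L)$, which proves (2).

If $S$ is weakly compact and misses $\mathcal C$, then $S$ is bounded, and $\delta>0$ because $d(\cdot,\mathcal C)$ is weakly lower semicontinuous. The weakly open sets on which a single term of $\varphi_n(-\,\cdot)$ exceeds $\delta/(3L)$ cover $S$. It suffices to keep the terms of a finite subcover. ∎

The next lemma is the main construction. Each function is copied, with a very small amplitude, onto its own small piece of the unit sphere. A distant reference point then magnifies that piece.

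**Lemma 3.2.** *Let $\varphi_i=\sup_k(g_{ik}+b_{ik})$, $u_i\in X$ and $h_i\in X^*$ be given for $i$ in a set $I$. Suppose that there are $M\ge1$ and $0<\gamma<1$ such that $\|u_i\|,\|h_i\|_*,\|g_{ik}\|_*,|b_{ik}|\le M$ and*
$$g_{ik}(u_i)=h_i(u_i)=1,\qquad |h_j(u_i)|\le1-\gamma\quad(j\ne i).$$
*Then the norms that approximate all the $\varphi_i$ form a residual subset of $\mathcal N(X)$.*

*Proof.* For $R>0$ and $0<\tau<1$, let $U_{R,\tau}$ be the set of norms $N$ such that each $\varphi_i$ is within $\tau$ of some $N$-conic function on $RB_X$. It is enough to show that $U_{R,\tau}$ has dense interior.

Fix $N_0\in\mathcal N(X)$, a constant $L$ with $N_0\le L\|\cdot\|$, and $0<t<1$. Choose $\nu_i\in X^*$ with $|\nu_i|\le N_0$ and $\nu_i(u_i)=N_0(u_i)$, and set $\ell_i:=\nu_i+th_i$. At $y=u_i$, the value $\ell_i(y)=N_0(u_i)+t$ exceeds each of
$$N_0(y),\qquad-\ell_i(y),\qquad|\ell_j(y)|\quad(j\neq i)$$
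by at least $t\gamma$. All these functions are $(L+M)$-Lipschitz. So the excess is at least $t\gamma/2$ on $u_i+rB_X$, where $r:=t\gamma/(4(L+M))$. Put
$$\eta:=\frac{t\gamma}{16M^2},\qquad T:=\max\Big\{M+2,\ \frac Rr,\ \frac{2M^2R}{\tau}\Big\},\qquad e_{ik}:=-g_{ik}+\frac{b_{ik}}{T}h_i,$$
and define
$$N(y):=\max\Big\{N_0(y),\ \sup_{i,k}|\ell_i(y)+\eta e_{ik}(y)|\Big\}.$$
Since $\|e_{ik}\|_*\le2M$, we have $N_0\le N\le N_0+2tM\|\cdot\|$. Thus $N\in\mathcal N(X)$ and $\rho(N,N_0)\le2tM$.

On $u_i+rB_X$ we have $\|y\|\le2M$, so $|\eta e_{jk}(y)|\le t\gamma/4$ for all $j$ and $k$. Therefore
$$N(y)=\ell_i(y)+\eta\sup_ke_{ik}(y)\tag{3}$$
on $u_i+rB_X$ and, by homogeneity, on $Tu_i+RB_X$.

For $N'\in\mathcal N(X)$, consider
$$\psi_i^{N'}(x):=\eta^{-1}\ell_i(x-Tu_i)+\eta^{-1}N'(x-Tu_i)+T.$$
For $x\in RB_X$, formula (3) at $y=Tu_i-x$ gives
$$\psi_i^N(x)=\sup_ke_{ik}(Tu_i-x)+T=\sup_k\Big(g_{ik}(x)+b_{ik}-\frac{b_{ik}h_i(x)}{T}\Big).$$
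Hence $|\psi_i^N-\varphi_i|\le M^2R/T\le\tau/2$ on $RB_X$.

Now let $\rho(N',N)<\eta\tau/(2(R+TM))$. Then $|\psi_i^{N'}-\varphi_i|\le\tau$ on $RB_X$ for all $i$. In particular $\psi_i^{N'}(0)\le M+1<T$, which means that $N'(u_i)<\ell_i(u_i)$. So $N'_*(\ell_i)>1$ and $\psi_i^{N'}$ is $N'$-conic. Thus $N$ is interior to $U_{R,\tau}$. As $N_0$ and $t$ were arbitrary, the interior is dense. ∎

When $X^*$ is not separable, uncountably many functions must be placed at once, and each needs a direction $u_i$ compatible with its slopes. We obtain these directions as extremal differences in a convexly independent set.

**Lemma 3.3.** *Let $D$ be a uniformly convexly independent set of infinite cardinality $\mu$, let $(G_\xi)_{\xi<\mu}$ be finite subsets of $X^*$, and let $\theta>0$. There are $0<\gamma<1$, a bounded family $(u_\xi)_{\xi<\mu}$ in $X$, and $(h_\xi)_{\xi<\mu}$ in $B_{X^*}$ such that*
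$$h_\xi(u_\xi)=1,\qquad|h_\zeta(u_\xi)|\le1-\gamma\quad(\zeta\ne\xi),\qquad|g(u_\xi)|\le\theta\quad(g\in G_\xi).$$

*Proof.* After dilating $D$, we can choose $f_x\in S_{X^*}$ for $x\in D$ so that $\Delta(x,y):=f_x(x-y)\ge1$ for all $y\in D\setminus\{x\}$. For $E\subset D$ of cardinality $\mu$, let $w(E)$ be the supremum of $\Delta$ over pairs of distinct points of $E$. Let $w\in[1,\infty)$ be the infimum of these numbers, and fix such an $E$ with $w(E)<w+1/4$.

We choose disjoint pairs $\{x_\xi,y_\xi\}\subset E$ by recursion. At stage $\xi<\mu$, there remain $\mu$ unused points of $E$. Split them into finitely many classes on which every $g\in G_\xi$ oscillates by at most $\theta$. One class has cardinality $\mu$. By the definition of $w$, it contains distinct points $x_\xi,y_\xi$ with $\Delta(x_\xi,y_\xi)>w-1/4$.

Put $u_\xi:=x_\xi-y_\xi$ and $h_\xi:=f_{x_\xi}/\Delta(x_\xi,y_\xi)$. Only the middle condition needs checking. For $\zeta\ne\xi$,
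$$f_{x_\zeta}(u_\xi)=\Delta(x_\zeta,y_\xi)-\Delta(x_\zeta,x_\xi),$$
and both terms lie in $[1,w+1/4]$. Hence $|h_\zeta(u_\xi)|\le(w-3/4)/(w-1/4)<1$. ∎

**Proposition 3.4.** *If $X$ has property* (P)*, then the universal norms form a residual set. If $\dim X=\infty$, every universal norm approximates every polyhedral function.*

*Proof.* Let $\kappa:=\operatorname{dens}X^*$. The coefficient tuples of polyhedral translative functions form subsets of the metric spaces $(X^*\times\mathbb R)^m$, which have density $\kappa$. So there is a family $\mathcal F$ of at most $\kappa$ such functions that is dense among them, for uniform convergence on bounded sets. A norm that approximates every member of $\mathcal F$ is universal.

If $\kappa=\aleph_0$, apply Lemma 3.2 to each member of $\mathcal F$ separately, taking one of its slopes as $h$.

Suppose that $\kappa>\aleph_0$. By (P), there are countably many infinite uniformly convexly independent sets $D_n$ with $\sum_n|D_n|\ge\kappa$. Hence $\mathcal F$ is a countable union of families $\mathcal F'$, each having uniformly bounded coefficients and cardinality at most some $\mu=|D_n|$. It suffices to treat one such family.

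List $\mathcal F'$, with repetitions if necessary, as $\varphi_\xi=\max_k(g_{\xi k}+b_{\xi k})$, $\xi<\mu$. Given $\theta>0$, apply Lemma 3.3 with $G_\xi=\{g_{\xi k}\}_k$, and replace each slope by
$$g_{\xi k}+\big(\theta-g_{\xi k}(u_\xi)\big)h_\xi.$$
The new functions $\varphi^\theta_\xi$ satisfy $|\varphi_\xi^\theta-\varphi_\xi|\le2\theta\|\cdot\|$. They fulfil the hypotheses of Lemma 3.2 with the pairs $(u_\xi/\theta,\theta h_\xi)$. Intersecting the resulting residual sets over $\theta=1,1/2,1/3,\dots$, we obtain a residual set of norms that approximate all the $\varphi_\xi$.

Finally, let $\dim X=\infty$ and let $\varphi=\max_k(g_k+b_k)$ be polyhedral. Choose $u\neq0$ in $\bigcap_k\ker g_k$ and $h\in X^*$ with $h(u)=1$. Then $\varphi+\theta h$ is translative along $u/\theta$, and it tends to $\varphi$ as $\theta\downarrow0$. ∎

## 4. Universal Separation Theorems for Co-Radiant Sets

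We begin with the main result.

**Theorem 4.1.** *For a normed space $X$ of dimension at least two, the following are equivalent.*

1. *$X$ has property* (P).
2. *The universal norms form a residual subset of $\mathcal N(X)$.*
3. *Some $N\in\mathcal N(X)$ strictly separates every $\mathcal C\in\mathfrak C(X)$ from every weakly compact set disjoint from it.*
4. *Some $N\in\mathcal N(X)$ separates every $\mathcal C\in\mathfrak C(X)$ from every two-point set disjoint from it.*

*Moreover, every universal norm has the property in* 3.

Two auxiliary results are needed for the implication 4 ⇒ 1. The functional $f$ in (1) is arbitrary, so we eliminate it by comparing slopes at two points.

**Lemma 4.2.** *If $N$ is as in assertion* 4*, then every closed subspace $Y\subset X^*$ that is 1-norming for $N$ has codimension at most one.*

*Proof.* Otherwise there are $g_1,g_2\in S_{X^*}$ and $\delta>0$ such that
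$$d(\beta_1g_1-\beta_2g_2,Y)\ge\delta(|\beta_1|+|\beta_2|)\qquad(\beta_1,\beta_2\in\mathbb R).\tag{4}$$
Choose $e_1,e_2\in X$ with $g_i(e_i)=1$ and $g_i(e_j)=0$ for $i\ne j$. Put $L:=1+\max_i\|e_i\|$, $t:=\delta/(4L)$, $z_1:=e_1+2e_2$ and $z_2:=2e_1+e_2$. Apply the hypothesis to
$$\mathcal C:=\{g_1\ge1,\ g_2\ge1\},\qquad S:=\{z_1-te_1,\ z_2-te_2\},\qquad R:=3L.$$
We obtain a concave function $\chi(y)=f(y+a)-\alpha N(y+a)-\lambda$ that is positive on $\mathcal C\cap RB_X$ and nonpositive on $S$. Since $\chi(z_i)>0\ge\chi(z_i-te_i)$, concavity gives $\chi(z_i-2te_i)<0$.

As $Y$ is 1-norming, there is $y_i\in Y$ with $N_*(y_i)\le1$ such that, for $k_i:=f-\alpha y_i$, the affine function $k_i(\cdot+a)-\lambda$ is still negative at $z_i-2te_i$. This function majorizes $\chi$. For $w\in B_X\cap\ker g_i$ we have $z_i+w\in\mathcal C\cap RB_X$, so the function is positive at $z_i+w$. Subtracting the two values,
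$$k_i(w)+2t\,k_i(e_i)>0\qquad(w\in B_X\cap\ker g_i).$$
Hence $\beta_i:=k_i(e_i)>0$ and $|k_i|\le2t\beta_i\|\cdot\|$ on $\ker g_i$. Evaluating at $x-g_i(x)e_i$ for $x\in B_X$, we get
$$\|k_i-\beta_ig_i\|_*\le2tL\beta_i=\delta\beta_i/2.$$
But $k_1-k_2=\alpha(y_2-y_1)\in Y$, which contradicts (4). ∎

**Lemma 4.3.** *Suppose that, for some $N\in\mathcal N(X)$, every closed 1-norming subspace of $X^*$ has finite codimension. Then $X$ has property* (P).

*Proof.* Let $\kappa:=\operatorname{dens}X^*$. If $\kappa=\aleph_0$, a sequence of singletons gives (P), so assume that $\kappa>\aleph_0$. Then every 1-norming subspace has density $\kappa$. This has two consequences. First, $\operatorname{dens}X\ge\kappa$, because norming functionals for a dense subset of $X$ generate a 1-norming subspace. Second, if $F\subset\{N_*\le1\}$ and $|F|<\kappa$, then the open set $\{x:\sup_{f\in F}|f(x)|<N(x)\}$ is nonempty.

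A proper closed subspace has empty interior. We can therefore choose $x_\xi\in X$ and $f_\xi\in X^*$ recursively, for $\xi<\kappa$, with
$$N(x_\xi)=N_*(f_\xi)=f_\xi(x_\xi)=1,\qquad\sup_{\zeta<\xi}|f_\zeta(x_\xi)|<1,\qquad x_\xi\notin\overline{\operatorname{span}}\{x_\zeta:\zeta<\xi\}.$$
Take $h_\xi\in X^*$ with $h_\xi(x_\xi)=1$ and $h_\xi(x_\zeta)=0$ for $\zeta<\xi$. The sets
$$I_n:=\Big\{\xi<\kappa:\ \sup_{\zeta<\xi}|f_\zeta(x_\xi)|\le1-\tfrac1n,\ \ N_*(h_\xi)\le n\Big\}$$
cover $\kappa$. For $\zeta\in I_n$, the functional $f_\zeta+n^{-2}h_\zeta$ equals $1+n^{-2}$ at $x_\zeta$. At $x_\xi$ with $\xi\in I_n$, it is at most $1$ if $\xi<\zeta$, and at most $(1-1/n)+1/n=1$ if $\xi>\zeta$. So each set $\{x_\xi:\xi\in I_n\}$ is convexly independent, and their union has cardinality $\kappa$. ∎

*Proof of Theorem 4.1.* Proposition 3.4 gives 1 ⇒ 2.

Let $N$ be universal, let $S$ be weakly compact and disjoint from $\mathcal C\in\mathfrak C(X)$, and let $R>0$. We may enlarge $R$ so that $S\subset RB_X$. Take a polyhedral translative $\varphi$ satisfying (2). Any $N$-conic $\psi$ that is close enough to $\varphi$ on $RB_X$ satisfies
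$$\sup_{c\in\mathcal C\cap RB_X}\psi(-c)<0<\inf_{s\in S}\psi(-s).$$
This proves the last assertion and, by Baire's theorem, 2 ⇒ 3.

The implication 3 ⇒ 4 is trivial, and 4 ⇒ 1 follows from Lemmas 4.2 and 4.3. ∎

**Corollary 4.4.** *The assertions of Theorem 4.1 behave as follows.*

(a) *They hold in every reflexive Banach space.*

(b) *They imply $\operatorname{dens}X^*=\operatorname{dens}X$. For separable $X$, they hold if and only if $X^*$ is separable.*

(c) *Under Martin's Maximum, they hold in every Banach space with $\operatorname{dens}X=\operatorname{dens}X^*=\aleph_1$. Under the continuum hypothesis, they fail in some such space.*

*Proof.* (a) A closed 1-norming subspace separates the points of $X=X^{**}$, so it equals $X^*$. Apply Lemma 4.3.

(b) A uniformly convexly independent set is uniformly separated, so it has at most $\operatorname{dens}X$ points. Hence (P) gives $\operatorname{dens}X^*\le\operatorname{dens}X$, and the reverse inequality always holds. If $X^*$ is separable, singletons give (P).

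(c) Under Martin's Maximum, every nonseparable Banach space has an uncountable biorthogonal system [22], and the vectors of such a system are convexly independent. Under the continuum hypothesis, Kunen constructed a scattered compact space $K$ of cardinality $\aleph_1$ such that $C(K)$ is nonseparable and has no uncountable convexly independent subset (see [18, 14, 10]). The dual of $C(K)$ is $\ell_1(\aleph_1)$. ∎

If only countably many co-radiant sets are involved, neither (P) nor weak compactness is needed.

**Theorem 4.5.** *Let $X$ be any normed space and let $\mathfrak D\subset\mathfrak C(X)$ be countable. There is a residual set of norms that strictly separate $\varepsilon\mathcal C$ from $S$ whenever $\mathcal C\in\mathfrak D$, $\varepsilon>0$, $S$ is bounded and $d(S,\varepsilon\mathcal C)>0$.*

*Proof.* Apply Lemma 3.2 separately to each of the countably many translative functions that Lemma 3.1 provides for $\mathfrak D$. For $\varepsilon=1$, conclude as in the proof of Theorem 4.1. If $(f,\alpha,a,\lambda)$ works for $(\mathcal C,S/\varepsilon,R/\varepsilon)$, then $(f,\alpha,\varepsilon a,\varepsilon\lambda)$ works for $(\varepsilon\mathcal C,S,R)$. ∎

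Bishop–Phelps sets are convex, so one conic function cannot distinguish a set from its convex hull. A difference of two can. The extra hypothesis below holds whenever $\mathcal C$ is stable under the addition of a nontrivial ordering cone.

**Theorem 4.6.** *Let $N$ be universal, let $\mathcal C$ be a weakly closed co-radiant set, and let $S$ be weakly compact and disjoint from $\mathcal C$. If $\dim X<\infty$, assume that $\mathcal C+\mathbb R_+u\subset\mathcal C$ for some $u\ne0$. Then for each $R>0$ there are $N$-conic functions $\psi_1,\psi_2$ with*
$$\sup_S(\psi_1-\psi_2)<\inf_{\mathcal C\cap RB_X}(\psi_1-\psi_2).$$

*Proof.* For each $s\in S$ we find a polyhedral $\varphi_s$ with $\varphi_s(s)<0<\inf_{\mathcal C\cap RB_X}\varphi_s$.

If $\dim X=\infty$, take a weak neighbourhood $\{\max_k|g_k(\cdot-s)|<2\}$ that misses $\mathcal C$, and put $\varphi_s:=\max_k|g_k(\cdot-s)|-1$.

If $\dim X<\infty$, let $h(u)=1$ and let $(g_k)$ be a basis of the annihilator of $u$. The functions $h(\cdot-s)+n\max_k|g_k(\cdot-s)|$ are translative along $u$, vanish at $s$, and increase with $n$. They are eventually positive at each $c\in\mathcal C$, because $c-s=tu$ forces $t>0$. By compactness, one of them is positive on $\mathcal C\cap RB_X$. Subtracting a small constant from it gives $\varphi_s$.

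Weak compactness now yields $\varphi_1,\dots,\varphi_m$ among these functions, with $m\ge2$ and repetitions allowed, such that $\min_j\varphi_j<0$ on $S$. We have
$$\min_j\varphi_j=\sum_j\varphi_j-\max_j\sum_{i\ne j}\varphi_i.$$
Both terms on the right are polyhedral. In finite dimensions they are $m$ and $m-1$ times a translative function. By universality and Proposition 3.4, $N$ approximates both, and the result follows. ∎

We end the section by showing that both the reference point and the radius in Definition 2.1 are needed, whatever the norm.

**Example 4.7.** Let $N\in\mathcal N(X)$ be arbitrary.

(a) Take linearly independent $e_1,e_2$ and put $z_j:=je_1+e_2/j$ for $1\le j\le5$. The five vectors $(z_j,N(z_j),1)$ lie in a four-dimensional space, so $\sum_jt_j(z_j,N(z_j),1)=0$ for some nonzero $(t_j)$. Both signs occur among the $t_j$. Let
$$\mathcal C:=\operatorname{co}\{z_j:t_j>0\}+\mathbb R_+e_1+\mathbb R_+e_2\in\mathfrak C(X),\qquad S:=\{z_j:t_j<0\}.$$
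These sets are disjoint, since the functional $xe_1+ye_2\mapsto x/j+jy$ equals $2$ at $z_j$ and exceeds $2$ at the other $z_i$. Every function $\chi=f-\alpha N-\lambda$ satisfies $\sum_jt_j\chi(z_j)=0$. So $\chi$ cannot be positive on $\mathcal C$ and nonpositive on $S$, nor nonnegative on $\mathcal C$ and negative on $S$.

(b) A half-space $\{g\ge1\}\in\mathfrak C(X)$ contains a line, whereas no translate of a Bishop–Phelps set does. Hence one cannot take $R=\infty$.

## 5. Optimality Conditions for Approximate and Properly Efficient Solutions

Let $\mathcal C$ be a co-radiant set that omits the origin, let $A\subset X$, and let $\varepsilon>0$. Following [12], a point $x_0\in A$ is *$\varepsilon$-efficient*, written $x_0\in AE(A,\mathcal C,\varepsilon)$, if $(x_0-A)\cap\varepsilon\mathcal C\subset\{0\}$. Following [21, 4], it is *$\varepsilon$-properly efficient*, written $x_0\in PAE(A,\mathcal C,\varepsilon)$, if the same condition holds for some proper, solid, pointed co-radiant set $\mathcal K$ with $\mathcal C\subset\operatorname{int}\mathcal K$.

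**Definition 5.1.** We write $x_0\in SE_N(A,\mathcal C,\varepsilon,R)$ if $x_0\in A$ and there are parameters $(f,\alpha,a,\lambda)$ as in Definition 2.1 such that
$$f(c+a)-\alpha N(c+a)>\lambda\qquad\text{for all }c\in\varepsilon\mathcal C\cap RB_X,\tag{5}$$
$$p^N_{f,\alpha}(x-x_0-a)\ge-\lambda\qquad\text{for all }x\in A.\tag{6}$$

For $a=0$ and $R=\infty$, (5) is the augmented duality condition of [4], and (6) is the scalar problem of [4, Proposition 5.3]. If $R>\operatorname{diam}A$, then for every norm
$$SE_N(A,\mathcal C,\varepsilon,R)\subset AE(A,\mathcal C,\varepsilon).\tag{7}$$
Indeed, if $x\in A$ and $c:=x_0-x\in\varepsilon\mathcal C$, then $\|c\|\le R$, and (5) contradicts (6). The next theorem says when the inclusion can be reversed.

**Theorem 5.2.** *Let $N$ be universal. For every $\mathcal C\in\mathfrak C(X)$, every weakly compact $A$, every $\varepsilon>0$ and every $R>\operatorname{diam}A$,*
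$$AE(A,\mathcal C,\varepsilon)=PAE(A,\mathcal C,\varepsilon)=SE_N(A,\mathcal C,\varepsilon,R).$$
*Conversely, if some equivalent norm has this property for all sets $A$ of at most three points, then $X$ has property* (P).

*Proof.* Clearly $PAE\subset AE$, and (7) holds. Let $x_0\in AE(A,\mathcal C,\varepsilon)$. By Theorem 4.1, $N$ separates $\varepsilon\mathcal C$ from $x_0-A$, and this gives (5) and (6).

Next, apply Lemma 3.1 to $\mathcal C$ and $S=(x_0-A)/\varepsilon$. Since all $b_k\ge0$, the open set $\mathcal K:=\{y:g_k(y)>b_k\text{ for all }k\}$ is co-radiant, proper and pointed. It contains $\mathcal C$ and misses $S$, so $x_0\in PAE(A,\mathcal C,\varepsilon)$.

For the converse, let $S$ be a two-point set disjoint from $\mathcal C$. The origin is $1$-efficient in $A=\{0\}\cup(-S)$, and (5) and (6) then give (1). So assertion 4 of Theorem 4.1 holds. ∎

In infinite dimensions the characterization can be put in the form studied in [12], with the same precision in the vector and scalar problems. Let
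$$\operatorname{AMin}(\psi,A,\varepsilon):=\{x_0\in A:\psi(x_0)\le\psi(x)+\varepsilon\text{ for all }x\in A\}.$$
Let $\Psi_N(\mathcal C,\varepsilon,R)$ be the set of $N$-conic functions $\psi$ such that $\psi(x)-\psi(y)>\varepsilon$ whenever $x,y\in RB_X$ and $x-y\in\varepsilon\mathcal C$. This set does not depend on $A$.

**Theorem 5.3.** *Let $\dim X=\infty$ and let $N$ be universal. For every $\mathcal C\in\mathfrak C(X)$, $\varepsilon>0$ and weakly compact $A\subset RB_X$,*
$$AE(A,\mathcal C,\varepsilon)=\bigcup_{\psi\in\Psi_N(\mathcal C,\varepsilon,R)}\operatorname{AMin}(\psi,A,\varepsilon).$$

*Proof.* The inclusion $\supset$ follows from the definitions. Let $x_0\in AE(A,\mathcal C,\varepsilon)$, and apply Lemma 3.1 to $\varepsilon\mathcal C$ and $S=x_0-A$. There is $\tau>0$ such that $g_k\ge b_k+2\tau$ on $\varepsilon\mathcal C$ for all $k$, while each $s\in S$ satisfies $g_k(s)\le b_k$ for some $k$. Put
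$$\tilde g_k:=\frac{\varepsilon g_k}{b_k+\tau},\qquad\beta:=\min_k\frac{\varepsilon\tau}{b_k+\tau},\qquad\varphi(x):=\max_k\tilde g_k(x-x_0).$$
If $x-y\in\varepsilon\mathcal C$, then $\varphi(x)-\varphi(y)\ge\min_k\tilde g_k(x-y)\ge\varepsilon+\beta$. If $x\in A$, then $\varphi(x)\ge\varphi(x_0)-\varepsilon+\beta$. By Proposition 3.4, some $N$-conic $\psi$ is within $\beta/3$ of $\varphi$ on $RB_X$. Then $\psi\in\Psi_N(\mathcal C,\varepsilon,R)$ and $x_0\in\operatorname{AMin}(\psi,A,\varepsilon)$. ∎

For $0<\delta<d(0,\mathcal C)$, let $\mathcal C_\delta:=[1,\infty)\cdot(\mathcal C+\delta B_X)$ be the co-radiant neighbourhood used in [4].

**Corollary 5.4.** *Let $X$ be any normed space and let $\mathcal C\in\mathfrak C(X)$. For a residual set of norms $N$,*
$$AE(A,\mathcal C_\delta,\varepsilon)\subset SE_N(A,\mathcal C,\varepsilon,R)\subset AE(A,\mathcal C,\varepsilon)$$
*for all bounded $A$, all $\varepsilon>0$, all $0<\delta<d(0,\mathcal C)$ and all $R>\operatorname{diam}A$.*

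*Proof.* If $x_0\in AE(A,\mathcal C_\delta,\varepsilon)$, then $d(x_0-A,\varepsilon\mathcal C)\ge\varepsilon\delta$. Apply Theorem 4.5 and (7). ∎

Our last result concerns exact solutions. Let $C\ne\{0\}$ be a closed convex pointed cone, and let $C^\#$ be the set of functionals that are positive on $C\setminus\{0\}$. A point $x_0\in A$ is *Henig properly efficient* [13] if $(x_0-A)\cap K=\{0\}$ for some convex cone $K\ne X$ with $C\setminus\{0\}\subset\operatorname{int}K$.

**Theorem 5.5.** *Let $\dim X<\infty$. There is a dense set of norms $N$ with the following property. For every such cone $C$, every $R>0$ and every $A\subset RB_X$, a point $x_0\in A$ is Henig properly efficient if and only if it minimizes over $A$ an $N$-conic function $\psi$ with $\partial\psi(RB_X)\subset C^\#$. The function can be chosen so that $x_0$ is the only minimizer.*

*Proof.* Call $(u,g_1,\dots,g_m)$ a *datum* if $g_k(u)=1$ for all $k$, and attach to it the seminorm $\sigma:=\max_k|2g_1-g_k|$. Then $\partial\sigma(u)=2g_1-\operatorname{co}\{g_1,\dots,g_m\}$, and $\sigma$ is locally linear on a dense open set.

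We first choose a sequence of data $(u_n,G_n)$, dense among the data of each length, such that $\sigma_j$ is linear near $u_n$ whenever $j\ne n$. Start from a sequence that lists each member of a countable dense set of data infinitely often. Inductively replace its $n$-th term by $(Lu,g_1L^{-1},\dots,g_mL^{-1})$, where $L$ is an operator with $\|L-\mathrm{Id}\|<2^{-n}$. The seminorm becomes $\sigma\circ L^{-1}$. The maps $L\mapsto Lu$ and $L\mapsto L^{-1}u_j$ are continuous and open on the invertible operators. Hence the finitely many requirements involving $j<n$ hold for a dense open set of $L$.

Let $N_0$ be a norm that is differentiable off the origin; such norms are dense. Put $N:=N_0+\sum_nw_n\sigma_n$, where $w_n>0$ and $\sum_nw_n\sup_{B_X}\sigma_n$ is as small as we please. Directional derivatives of this series can be taken termwise, so $N-w_n\sigma_n$ is differentiable at $u_n$. Therefore
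$$\partial N(u_n)=v_n-w_n\operatorname{co}G_n\qquad\text{for some }v_n\in X^*.\tag{8}$$

Let $x_0$ be Henig properly efficient, with cone $K$. The compact set $Z:=S_X\setminus\operatorname{int}K$ misses $C$. The set $C^\#$ is open and is dense in the dual cone of $C$, so each $z\in Z$ satisfies $g(z)<0$ for some $g\in C^\#$. Compactness gives a finite $G\subset C^\#$ with $\min_{g\in G}g<0$ on $Z$. Normalizing its members at a point $u\in C\setminus\{0\}$ turns $(u,G)$ into a datum. Both conditions on $G$ are open, so some $G_n$ satisfies them.

Put $f:=v_n/w_n$, $\alpha:=1/w_n$ and $\psi(x):=p^N_{f,\alpha}(x-x_0-Tu_n)+1$, where $T>0$. By (8), $f(u_n)=\alpha N(u_n)+1$, so $\psi$ is $N$-conic. Moreover,
$$\partial\psi(x)=f-\alpha\,\partial N\big(u_n+(x_0-x)/T\big),\qquad\partial\psi(x_0)=\operatorname{co}G_n\subset C^\#.$$
Since $\partial N$ is upper semicontinuous, $\partial\psi(RB_X)\subset C^\#$ for large $T$. If $x\in A\setminus\{x_0\}$, then $(x_0-x)/\|x_0-x\|\in Z$, and so
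$$\psi(x)-\psi(x_0)\ge\max_{g\in G_n}g(x-x_0)>0.$$

Conversely, let $x_0$ minimize such a function $\psi$ over $A$. The set $Q:=\partial\psi(RB_X)\subset C^\#$ is compact. Hence $K:=\{0\}\cup\{y:\min_{g\in Q}g(y)>0\}$ is a pointed convex cone with $C\setminus\{0\}\subset\operatorname{int}K$. If $x\in A$ and $x_0-x\in K\setminus\{0\}$, any $g\in\partial\psi(x)$ gives $\psi(x_0)\ge\psi(x)+g(x_0-x)>\psi(x)$, which is impossible. ∎

**Remark 5.6.** These results answer the question that precedes [4, Theorem 5.5]. Read literally, with $a=0$, it has a negative answer for every norm. To see this, take $\mathcal C$ and $S$ from Example 4.7(a) and let $A=\{0\}\cup(-S)$, so that the origin is $1$-efficient. If part (i) of that theorem produced the origin, then $f-\alpha N-\lambda$ would be positive on $\mathcal C$ and nonpositive on $S$. If part (ii) did, this function would be nonnegative on $\mathcal C$ and, by subadditivity of $p^N_{f,\alpha}$, negative on $S$. The example excludes both cases. With a reference point and a finite radius, Theorems 4.1 and 5.2 give a positive answer for a generic norm exactly in the spaces with property (P).

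**Remark 5.7.** For closed convex co-radiant sets and bounded feasible sets, Corollary 5.4 is a counterpart of [4, Theorem 5.11] without the SSP and with $\eta=1$. Theorems 5.2 and 5.3 apply, for instance, to the Kutateladze sets $q+L_p^+$ with $q\in L_p^+\setminus\{0\}$ and $1<p<\infty$. These sets have empty interior and lie in no Bishop–Phelps cone, so the necessary conditions of [4, 12, 21] do not cover them. The price is an arbitrarily small change of the norm, made once, and parameters $a$ and $\alpha$ that may be very large. We make no claim about the numerical cost of the resulting scalar problems.
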